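# The Limits of User Picking in Multi-tenant Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-tenant model selection problem of Li, Zhong, Liu, Wu and Zhang, $n$ users share one device, and in every round each user pays the regret of the last model trained for her. Li et al. leave open whether there is an optimal rule for picking the next user. We answer a worst-case version of this question. We assume that runs have unit cost, that each user follows her own sequence of models until she reaches her best one, and that the scheduler sees regret estimates that are too high by a factor of at most $\eta$. The benchmark is the best schedule in hindsight.

Let $\kappa$ be the positive root of $\kappa(\kappa-1)=2\eta(n-\kappa)$. We prove that no deterministic rule has competitive ratio below $\kappa$, that no randomized rule has ratio below $\kappa/3$, and that round robin on a shortlist of $\lceil\kappa\rceil$ users has ratio at most $\lceil\kappa\rceil$. For exact estimates $\kappa\approx\sqrt{2n}$, whereas the three rules of Li et al. have ratio at least $n$. When $\eta$ is unknown, we prove that deterministic rules lose a further factor of order exactly $\sqrt{\log n}$.

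## 1. Introduction

A machine learning service with more users than devices must keep deciding whom to serve. The ease.ml system of Li et al. [10] separates this decision from model selection. A *user-picking* rule chooses a user, and that user's own GP-UCB instance [14] chooses a model. Li et al. propose three rules, RoundRobin, Greedy and Hybrid. Their analyses bound the total regret by $n$ times the sum of the users' own confidence widths. In this paper we ask: *how close can a user-picking rule come to the best schedule?*

**Motivating Example.** Ten users each hold a model that is one point of accuracy below their best. Every run that the scheduler orders returns a model three points below the best. After a while the scheduler has touched all the users it is going to touch, say $q$ of them. From then on it pays $3q+(10-q)=10+2q$ per round.

Much later, it turns out that everyone is one run away from her best model. In hindsight, we should have finished the untouched users first, and then the other $q$ one at a time, shortest first. This costs at most about $3+(q-1)/2$ per round. The scheduler has paid four times as much, *whatever $q$ it chose*. We will see that for ten users a factor of four can also be guaranteed.

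**Failed Attempt 1.** RoundRobin takes $q=n$. If the exploratory models are poor enough, it loses a factor of $n$, because it keeps all users on poor models at once.

**Failed Attempt 2.** Greedy serves only users whose estimated regret is at least the average. One slow user who is slightly worse off than the others then holds everybody up, which again costs a factor of $n$.

**Challenges.** Two features of the problem stand in the way of known scheduling methods.

**(Service Can Hurt)** A run may replace a good model with a worse one. The usual safeguard of giving part of the time to round robin [9, 12] is therefore harmful here.

**(Estimates of Unknown Accuracy)** The scheduler does not know a user's best attainable quality. Poor estimates call for serving more users, but the scheduler may not know how poor its estimates are. This is the difficulty that Hybrid was designed to address.

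**Summary of Technical Contributions.** Our results concern the unit-cost model of Section 2.

**C1. (Lower Bounds)** If estimates exceed the true regret by a factor of at most $\eta$, every deterministic rule has competitive ratio at least
$$\kappa(n,\eta)=\sqrt{2\eta n+(\eta-\tfrac12)^2}-(\eta-\tfrac12).$$
Every randomized rule has ratio at least $\kappa/3$.

**C2. (A Matching Rule)** A simple deterministic rule that is given $\eta$ has ratio at most $\lceil\kappa\rceil$. In particular, for exact estimates and $n=k(k+1)/2$ users, the optimal deterministic ratio is exactly $k$.

**C3. (The Price of Unknown Accuracy)** No deterministic rule is within $o(\sqrt{\log n})$ of $\kappa(n,\eta)$ for all $\eta$ at once. We give one that is within $O(\sqrt{\log n})$ for all $\eta$.

**Limitations and Future Work.** Our lower bounds use worst-case model qualities, not draws from a Gaussian prior. They concern the last-model regret that Li et al. analyze, not its best-so-far variant. Section 4.3 discusses these points.

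**Overview.** Section 2 sets up the problem. Sections 3 and 4 treat known and unknown accuracy. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Formulation

There are $n\ge2$ users. After $s$ runs, user $i$ is in *state* $s$ and holds a model of quality $y_i(s)$. Her model picker uses only her own data, so this sequence does not depend on the schedule. Her best quality is $\mu_i$ and her regret is $r_i(s)=\mu_i-y_i(s)$. The regret is positive for $s<L_i$ and zero at $s=L_i\ge1$, at which point she leaves.

**Regret.** A schedule $\sigma$ serves one unfinished user in each of $T=\sum_iL_i$ rounds. If $s_i(t)$ is the state of user $i$ after round $t$, then
$$R(\sigma)=\sum_{t=0}^{T}\sum_{i=1}^n r_i(s_i(t)).$$
This is the regret $R_T$ of [10] for unit costs, plus the term $t=0$, which is the same for all schedules. Equivalently, each round is charged the total regret at its start. We write $\mathrm{OPT}=\min_\sigma R(\sigma)$.

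Separating the served user $I_t$ from the others gives $R(\sigma)=S+X(\sigma)$, where
$$S=\sum_i\sum_{s<L_i}r_i(s),\qquad X(\sigma)=\sum_{t=1}^T\sum_{j\ne I_t}r_j(s_j(t-1)).$$
The users would pay $S$ on private devices, and $X(\sigma)$ is the cost of waiting.

**Estimates.** Each state comes with an estimate $e_i(s)\ge r_i(s)$, with $e_i(L_i)=0$. The score used by Greedy, an upper confidence bound minus the last observed quality, plays this role in [10]. An instance is *$\eta$-accurate* if
$$r_i(s)\le e_i(s)\le\eta\,r_i(s)\quad\text{for all }i,s.$$
We define $\hat S$, $\hat X$ and $\hat R$ by using $e$ in place of $r$. We also write $u_i(s)=\min_{s'\le s}e_i(s')$, and we omit $s$ when it is the current state.

**Rules.** A rule sees the qualities and estimates of all states reached so far, and it sees departures. It is not told $\mu_i$ or $L_i$. Its *competitive ratio* $\rho(\eta)$ is the supremum of $\mathbb E[R]/\mathrm{OPT}$ over $\eta$-accurate instances, where the expectation is over the rule's own coins.

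**Discussion: Relation to GP-UCB.** Consider noise-free GP-UCB with zero prior mean, identity covariance, $\beta_t>1$ and qualities in $[0,1]$. It always prefers an untried model, so with ties broken by index it tries the models in order. Hence it can produce any quality sequence in $[0,1]$. Our hard instances can be shifted and scaled into this range. They also have $\mathrm{OPT}\to\infty$, so the lower bounds survive an additive constant in the definition of the ratio.

## 3. User Picking with Known Accuracy

### 3.1 Lower Bounds

We begin with the existing rules. Call a deterministic rule *inclusive* if, as long as nobody leaves, it eventually serves every user at least once. RoundRobin is inclusive, and so is any deterministic rule that shares time with it. Greedy and Hybrid are inclusive because they start with one run for each user.

**Proposition 1.** *Every inclusive rule has $\rho(1)\ge n$. So does every rule that, with or without an initial run for each user, serves only users whose estimate is at least the average.*

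Thus no choice among Greedy's candidates, which is the choice left open in line 8 of Algorithm 2 in [10], gives a ratio below $n$.

**Theoretical Analysis.** Let $\kappa=\kappa(n,\eta)\in(1,n)$ be the positive root of
$$\kappa(\kappa-1)=2\eta(n-\kappa).\tag{1}$$
It satisfies $\min\{n/2,\sqrt{\eta n}\}\le\kappa\le\sqrt{2\eta n}$.

**Theorem 2.** *For all $n\ge2$ and $\eta\ge1$, every deterministic rule has $\rho(\eta)\ge\kappa$, and every randomized rule has $\rho(\eta)\ge\kappa/3$.*

As in the motivating example, the deterministic proof chooses the quality of the exploratory models so that every number of touched users is equally bad.

### 3.2 Round Robin on a Shortlist

**Intuition.** The lower bound suggests limiting how many users explore at once. A user should also be set aside only when her estimate is the lowest it has ever been. Ranking users by $u_i$, instead of by their current estimates, ensures this.

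> **Algorithm 1: Shortlist($k$), for $2\le k\le n$**
>
> 1. Give $k$ seats to the users with the largest $u_i$. Put the others in a queue.
> 2. Visit the occupied seats in a fixed cyclic order. At each visit:
>    - Serve the occupant $i$ once and update $u_i$.
>    - Let $j$ be a queued user with the largest $u_j$, if there is one.
>    - If $i$ has left, give her seat to $j$. Otherwise, if $u_j>u_i$, exchange $i$ and $j$.

**Theoretical Analysis.** The first bound below needs only $e\ge r$.

**Theorem 3.** *On every instance and for every schedule $\sigma$, the regret of Shortlist($k$) is at most*
$$kS+(n-k)\min\Big\{\hat S,\ \frac{2\hat X(\sigma)}{k-1}\Big\}.$$
*Consequently, Shortlist($\lceil\kappa\rceil$) has $\rho(\eta)\le\lceil\kappa\rceil$.*

Theorems 2 and 3 determine the optimal deterministic ratio to within less than one, and exactly when $\kappa$ is an integer. With exact estimates, the optimal ratio is $4$ for $10$ users, $10$ for $55$ users and $100$ for $5050$ users. As $\eta$ grows, the shortlist lengthens until the rule becomes RoundRobin. For every $k$ the regret is also at most $n\hat S$, which is the form of inequality behind the bounds in [10].

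**Practical Considerations.** When a prior is available, posterior means can serve as estimates and no accuracy assumption is needed. The next statement allows noisy observations and any model picker, including GP-UCB, GP-EI and GP-PI.

**Corollary 4.** *Suppose the users are independent and their regrets are integrable. Suppose each user leaves, and stops being charged, after a bounded number of runs determined by her own observations. Let $e_i(s)$ be the conditional expectation of $r_i(s)$ given her observations up to state $s$, and let $k=\lceil\kappa(n,1)\rceil$. Then the expected regret of Shortlist($k$) is at most $k$ times that of any online rule for the same model pickers, even one that knows the priors.*

## 4. User Picking with Unknown Accuracy

### 4.1 A Lower Bound

Shortlist needs $\eta$ to choose $k$. For $1\le\eta\le n$ the optimal ratio has order $\sqrt{\eta n}$, and one might hope that a single rule attains this order throughout.

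**Intuition.** Suppose every run returns a model that is $h$ below the initial one. To guard against all accuracies, a rule must put about $n/h$ users on such models. The adversary then doubles $h$ and repeats. The rule can narrow its attention, but the users it abandons keep their poor models. These losses accumulate over about $\log n$ stages.

**Theorem 5.** *If a deterministic rule has $\rho(\eta)\le C\sqrt{\eta n}$ for all $\eta\in[1,n]$, then $C\ge\frac16\sqrt{\log_2n}$.*

### 4.2 A Hybrid Approach

**Intuition.** Although the regret is unknown, the scheduler sees exactly how far each user has fallen below her best model so far. Our rule serves users widely until these drops exhaust a budget. It keeps a separate budget for each scale of estimates.

**The Throttle Algorithm.** Let $\Lambda=\lceil\log_2n\rceil+1$ and $B=n/\Lambda$. An unfinished user $i$ in state $s$ has

- a *weight* $w_i(s)$, the smallest number $2^a$ with $a\in\mathbb Z$ and $2^a\ge u_i(s)$;
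- a *drop* $d_i(s)=\max_{s'\le s}y_i(s')-y_i(s)$;
- a *clock* $v_i(s)=\sum_{s'=0}^{s}1/w_i(s')$.

> **Algorithm 2: Throttle**
>
> Repeat the following *step* on the unfinished users.
>
> 1. Let $\Delta=\max_id_i$.
> 2. Call user $i$ *active* if $nw_i>\Delta$ and
> $$\sum_{j:\ w_j=w_i,\ d_j>\max\{d_i,w_i\}}d_j<Bw_i.$$
> 3. Select a user with drop $\Delta$. If anyone is active, also select an active user with the smallest clock and an active user with the fewest runs.
> 4. Serve each distinct selected user once.

**Theoretical Analysis.** Throttle does not use $\eta$.

**Theorem 6.** *For every $\eta\ge1$, Throttle has $\rho(\eta)\le\min\{10n,\ 60\sqrt{\eta n\Lambda}\}$.*

Combining Theorems 5 and 6 with the bounds on $\kappa$ gives
$$\inf_{\text{deterministic rules}}\ \sup_{\eta\ge1}\ \frac{\rho(\eta)}{\kappa(n,\eta)}=\Theta\big(\sqrt{\log n}\big).$$

### 4.3 Discussion on Limitations

We compare complete schedules of the same model sequences. We do not optimize the model pickers or share observations between users.

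The upper bounds extend to integer costs if training can be paused and a user is charged for her old model meanwhile. To see this, split each run into unit runs of which only the last changes the quality and the estimate. We do not prove upper bounds for unequal runs that cannot be paused.

Two questions about randomized rules remain open. One is the exact constant in Theorem 2, and the other is whether randomization removes the factor $\sqrt{\log n}$.

## 5. Related Work

**Multi-tenant Model Selection.** The problem, the last-model regret and the two-phase design are due to Li et al. [10]. Yu et al. [15] analyze GP-EI on several devices under the best-so-far regret. Both papers bound the regret in terms of the kernel and do not compare it with the best schedule.

**Non-clairvoyant Scheduling.** If regrets never increase, a user is a chain of unit jobs whose weights are her improvements, and $R$ is the total weighted completion time. Without precedence constraints, round robin and its weighted version are 2-competitive [8, 11]. Garg et al. [5] obtained a constant ratio with precedence constraints, and Jäger and Warode [7] reduced it to 2, allowing processor sharing.

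The closest work is that of Lassota et al. [9], in which chains are revealed online together with predictions of their remaining weight. In our notation, they achieve $O(\min\{\eta,n\})$ without knowing $\eta$. These results cover the best-so-far regret. The last-model regret corresponds to allowing negative job weights, and Theorems 2 and 5 show that both the constant ratio and the free adaptation to $\eta$ are then lost. Lassota et al. also prove square-root lower bounds, but for in-trees or for a different kind of prediction.

**Inaccurate Predictions.** Time sharing with round robin was introduced as a safeguard by Purohit et al. [12]. Azar et al. [1] study rules that do not know the distortion of their predictions, for processing times and flow time.

**Stochastic Holding Costs.** Scully and Harchol-Balter [13] and Gocmen et al. [6] study holding costs that evolve according to a known law. Replacing an unknown cost by its conditional expectation, as in Corollary 4, appears in [13].

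**Techniques.** Ending all jobs at a moment chosen by the adversary, and using memoryless lengths against randomized rules, follow Motwani et al. [11]. Sharing a processor among a subset of the jobs is a familiar idea; see, for example, [4]. Throttle's clocks come from fair queueing [3]. Lemma 10 adapts the known analysis of weighted round robin [7, 8], in the integral form of Cole et al. [2].

## 6. Conclusion

For unit-cost runs under the last-model regret, the factor $n$ lost by existing user-picking rules can be reduced to about $\sqrt{2n}$ when estimates are exact, and no deterministic rule does better. Equation (1) describes how this factor returns to $n$ as the estimates degrade. For deterministic rules, not knowing the accuracy costs a further $\Theta(\sqrt{\log n})$.

## References

[1] Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. arXiv:2109.08424, 2021.

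[2] R. Cole, J. Correa, V. Gkatzelis, V. Mirrokni, and N. Olver. Inner product spaces for MinSum coordination mechanisms. In *STOC*, 2011.

[3] A. Demers, S. Keshav, and S. Shenker. Analysis and simulation of a fair queueing algorithm. In *SIGCOMM*, 1989.

[4] J. Edmonds and K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. In *SODA*, 2009.

[5] N. Garg, A. Gupta, A. Kumar, and S. Singla. Non-clairvoyant precedence constrained scheduling. In *ICALP*, 2019.

[6] C. Gocmen, T. Lykouris, D. Sinha, and W. Weng. Scheduling in queueing systems with uncertain and evolving holding costs. arXiv:2505.21331, 2025.

[7] S. Jäger and P. Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031, 2023.

[8] J.-H. Kim and K.-Y. Chwa. Non-clairvoyant scheduling for weighted flow time. *Information Processing Letters*, 87, 2003.

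[9] A. Lassota, A. Lindermayr, N. Megow, and J. Schlöter. Minimalistic predictions to schedule jobs with online precedence constraints. arXiv:2301.12863, 2023.

[10] T. Li, J. Zhong, J. Liu, W. Wu, and C. Zhang. Ease.ml: Towards multi-tenant resource sharing for machine learning workloads. arXiv:1708.07308, 2017.

[11] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 130, 1994.

[12] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

[13] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.

[14] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

[15] C. Yu, B. Karlaš, J. Zhong, C. Zhang, and J. Liu. AutoML from service provider's perspective: Multi-device, multi-tenant model selection with GP-EI. arXiv:1803.06561, 2018.

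## Appendix: Proofs

### A. Lower Bounds

**Lemma 7.** *Fix a deterministic rule and depths $0=h_0<h_1<\dots<h_m$. There are integers $q_1,\dots,q_m\in\{1,\dots,n\}$ and numbers $D_0=0,D_1,\dots,D_m$ with*
$$D_\ell\ge q_\ell h_\ell,\qquad D_\ell-D_{\ell-1}\ge q_\ell(h_\ell-h_{\ell-1}),$$
*such that for all $1\le\ell\le m$ and all $\eta\ge1$,*
$$\rho(\eta)\ge\frac{D_\ell+n-q_\ell+q_\ell/\eta}{h_\ell+(q_\ell+1)/(2\eta)}.\tag{2}$$
*If the rule is inclusive, then $q_1=n$.*

*Proof.* All users start with quality $0$ and estimate $1$. We answer the rule's requests in stages, and nobody leaves. In stage $\ell$, every run returns quality $-h_\ell$ and estimate $1+h_\ell$.

Given the earlier stages, let $P_\ell$ be the set of users that the rule would serve in stage $\ell$ if that stage lasted forever, and let $q_\ell=|P_\ell|$. An inclusive rule has $q_1=n$. End the stage at the first round $t_\ell$ by which every member of $P_\ell$ has been served in it. Let $-D_\ell$ be the sum of the qualities at that time. During the stage, each member of $P_\ell$ moves from quality at least $-h_{\ell-1}$ to quality $-h_\ell$, and the others do not move. This gives both inequalities for $D_\ell$.

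Now fix $\ell$, $\eta$ and a large integer $M$, and write $q=q_\ell$. Build an instance by playing stages $1,\dots,\ell$ and prolonging stage $\ell$ for $M$ more rounds. Then append to each user's sequence one final run, of quality
$$\mu_i=1/\eta\ \text{ if } i\in P_\ell,\qquad \mu_i=1\ \text{ otherwise}.$$
A nonfinal state of quality $y\le0$ has regret $\mu_i-y$ and estimate $1-y$, so the instance is $\eta$-accurate. On this instance the rule repeats the play above. In each of the $M$ extra rounds it pays $D_\ell+n-q+q/\eta$.

For comparison, first finish the users outside $P_\ell$. This takes at most $t_\ell+n$ rounds, so its cost is bounded independently of $M$. Then finish the members of $P_\ell$ one at a time, in order of their lengths $L_{(1)}\le\dots\le L_{(q)}$. The served user has regret at most $h_\ell+1/\eta$, and each user not yet started has regret $1/\eta$. This part costs at most
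$$\sum_{j=1}^qL_{(j)}\Big(h_\ell+\frac{1+q-j}{\eta}\Big)\le(M+t_\ell+n)\Big(h_\ell+\frac{q+1}{2\eta}\Big),$$
by Chebyshev's sum inequality. Letting $M\to\infty$ proves (2). ∎

**Proof of Proposition 1.** For an inclusive rule, Lemma 7 with $m=1$ gives
$$\rho(1)\ge\frac{n(h_1+1)}{h_1+(n+1)/2},$$
which tends to $n$ as $h_1\to\infty$.

For the second claim, let user 1 have regret $1+\delta$ until her $L$-th run, at which she finishes. Let every other user have regret $1$ until she finishes at her second run. All estimates are exact. User 1 is the only candidate until she leaves, so the rule pays at least $nL$. Serving her last costs $(1+\delta)L+O(n^2)$. Let $L\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 2.** *Deterministic rules.* Apply Lemma 7 with $m=1$ and $\eta h_1=\eta-1+\kappa/2$. Writing $q=q_1$, we obtain
$$\rho(\eta)\ge\frac{\eta(n-q)+q(\eta h_1+1)}{\eta h_1+(q+1)/2}=\frac{2\eta n+q\kappa}{(\kappa+2\eta-1)+q}=\kappa.$$
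The last equality holds because (1) says that $2\eta n=\kappa(\kappa+2\eta-1)$.

*Randomized rules.* Let $p=\kappa/n$, $\bar r=p+(1-p)\eta$ and $h=\bar r/p$. All users start with quality $0$ and estimate $\eta$. Each user is independently *hard* with probability $p$, and *easy* otherwise.

- An easy user has $\mu_i=\eta$ and finishes in one run.
- A hard user has $\mu_i=1$. In states $1,\dots,G_i$ her regret and estimate equal $h$, and she finishes at run $G_i+1$.

Here the $G_i$ are independent and geometric on $\{1,2,\dots\}$ with mean $L$. Every such instance is $\eta$-accurate.

Let $a_t$ be the expected number of users not yet served after $t$ rounds. The type of an unserved user is independent of the history. So the unserved users have expected total regret $\bar ra_t$, and the expected number of hard users already started is $p(n-a_t)$. In each round, given the past, a hard user finishes with probability at most $1/L$. The expected total regret after round $t$ is therefore at least
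$$\bar ra_t+h\big(p(n-a_t)-t/L\big)=\bar rn-ht/L.$$
It is also nonnegative, so
$$\mathbb E[R]\ge\int_0^\infty(\bar rn-ht/L)_+\,dt=\bar rpn^2L/2.$$

For comparison, finish the easy users first and then the hard users in order of $G_i$. Up to terms bounded independently of $L$, each hard user contributes $hG_i$ and each pair of hard users contributes $\min\{G_i,G_j\}$. Since $\mathbb E\min\{G_i,G_j\}=L^2/(2L-1)\le(L+1)/2$,
$$\mathbb E[\mathrm{OPT}]\le L(\bar rn+p^2n^2/4)+O(1).$$
We have $\mathbb E[R]\le\rho(\eta)\,\mathbb E[\mathrm{OPT}]$. Also $\bar rn=\kappa+\eta(n-\kappa)=\kappa(\kappa+1)/2$, by (1). Letting $L\to\infty$ gives
$$\rho(\eta)\ge\frac{2\kappa}{4+\kappa^2/(\bar rn)}\ge\frac\kappa3.\qquad∎$$

**Proof of Theorem 5.** Let $h_\ell=2^{\ell-1}$ for $\ell\ge1$, and let $m$ be the number of $\ell\ge1$ with $h_\ell<\sqrt n/(2C)$. Then $m\ge\log_2(\sqrt n/(2C))$. We show that $m\le16C^2$, and may assume that $m\ge1$.

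Apply Lemma 7. Since $D_\ell\ge q_\ell$, the numerator in (2) is at least $\max\{n,D_\ell\}$. Hence for all $\eta\in[1,n]$,
$$\max\{n,D_\ell\}\le C\sqrt{\eta n}\,(h_\ell+q_\ell/\eta).$$
If $q_\ell<h_\ell$, then $\eta=1$ gives $n\le2C\sqrt n\,h_\ell<n$, which is impossible. So $\eta=q_\ell/h_\ell$ lies in $[1,n]$, and this choice gives $\max\{n,D_\ell\}^2\le4C^2nq_\ell h_\ell$. Therefore
$$D_\ell-D_{\ell-1}\ge\frac{q_\ell h_\ell}2\ge\frac{\max\{n,D_\ell\}^2}{8C^2n}.$$
Summing over the stages,
$$\frac m{8C^2n}\le\sum_{\ell=1}^m\frac{D_\ell-D_{\ell-1}}{\max\{n,D_\ell\}^2}\le\int_0^\infty\frac{dx}{\max\{n,x\}^2}=\frac2n.$$
Thus $m\le16C^2$. Using $\log_2x\le x^2/2$, we conclude that
$$\tfrac12\log_2n\le16C^2+\log_2(2C)\le18C^2.\qquad∎$$

### B. Analysis of Shortlist

**Proof of Theorem 3.** Let $\theta$ be the largest $u_j$ in the queue, or $0$ if the queue is empty. An exchange always seats the larger of the two values compared. Hence $\theta$ never increases, and at the start of each round every seated user has $u_i\ge\theta$.

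A user moves to the queue only when her last run has strictly lowered $u_i$, so her current estimate equals $u_i$. The same equality holds for the users queued initially. Every queued user therefore has regret at most $\theta$.

*Seated users.* A seated user keeps her seat until her next run, which comes within $k$ rounds. So each state of each user is charged at most $k$ times while she is seated. These charges total at most $kS$.

*Queued users.* In each round they pay at most $(n-k)\theta$, and $\theta$ is at most the estimate of the served user. Their total is thus at most $(n-k)\hat S$.

For the other bound, divide the rounds into passes through the seats. Consider a pass that starts with a nonempty queue, and let $\theta$ be its initial value. The queue pays at most $k(n-k)\theta$ during the pass. The pass consists of one run for each of $k$ distinct users, in states $s_i$ with $u_i(s_i)\ge\theta$.

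Take two of these runs, belonging to users $i$ and $j$, and suppose that $\sigma$ performs the run of $i$ first. At that moment in $\sigma$, user $j$ is in a state at most $s_j$, so her estimate is at least $u_j(s_j)\ge\theta$. This estimate is a term of $\hat X(\sigma)$. Different pairs and different passes give different terms. The pass therefore accounts for at least $\binom k2\theta$ of $\hat X(\sigma)$, and in total the queue pays at most
$$\frac{k(n-k)}{\binom k2}\hat X(\sigma)=\frac{2(n-k)}{k-1}\hat X(\sigma).$$

Finally, $k=\lceil\kappa\rceil$ satisfies $2\le k\le n$ and $2\eta(n-k)\le k(k-1)$. On an $\eta$-accurate instance $\hat X\le\eta X$, so the regret is at most $k(S+X(\sigma))=kR(\sigma)$. ∎

**Proof of Corollary 4.** For any online rule, the event $\{s_i(t)=s\}$ is determined by user $i$'s observations up to state $s$, the other users' data and the rule's coins. By independence,
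$$\mathbb E\big[r_i(s)\mathbf 1\{s_i(t)=s\}\big]=\mathbb E\big[e_i(s)\mathbf 1\{s_i(t)=s\}\big].$$
Hence $\mathbb E[R]=\mathbb E[\hat R]$ for every online rule. The proof of Theorem 3 uses only $0\le r\le e$ and the fact that departed users pay nothing. Applied with $e$ in place of $r$, it shows that $\hat R(\text{Shortlist})\le k\hat R(\sigma)$ on every sample path and for every $\sigma$. Take expectations. ∎

### C. Analysis of Throttle

All counts below refer to unfinished users. Let $m_i(s)=\min_{s'\le s}r_i(s')$. Then
$$r_i=m_i+d_i,\qquad m_i\le u_i\le w_i\le2e_i.$$
If a run changes the weight of a user, then afterwards $u_i=e_i$, and so $d_i\le r_i\le w_i$. In other words, *a run that ends with $d_i>w_i$ has not changed $w_i$*.

**Lemma 8.** *At the start of every step:*

*(a) for every weight $w$ and every $x>w$, at most $Bw/x+3$ users have $w_i=w$ and $d_i\ge x$;*

*(b) for every $x>0$, at most $3$ users have $nw_i\le x\le d_i$.*

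*Proof.* All these sets are initially empty. By the observation above, a user can join one of them only through a run that keeps her weight and raises her drop from below $x$. At most three users are served in a step.

In (a), suppose the set has at least $Bw/x$ members at the start of a step. Their drops sum to at least $Bw$. A user of weight $w$ with drop below $x$ is then inactive and does not have drop $\Delta$, so nobody joins.

In (b), suppose the set is nonempty at the start of a step. Then $\Delta\ge x$. A user with $nw_i\le x$ and $d_i<x$ is inactive and does not have drop $\Delta$, so again nobody joins.

Both claims follow by induction. ∎

At the start of a step, let $A$ be the set of active users. Let $U=\sum_{i\in A}w_i$ and $W=\sum_ir_i$.

**Lemma 9.** *At the start of every step,*
$$W\le\sum_{i\in A}m_i+2n\Delta\qquad\text{and}\qquad W\le U+5\sqrt{n\Lambda\Delta U}+5\Lambda\Delta.$$

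*Proof.* If $\Delta=0$, everyone is active and both bounds are immediate. Assume $\Delta>0$ and put
$$\omega=\max\big\{\Delta/n,\ \sqrt{\Delta U/B}\big\}.$$

We first show that an inactive user has weight $w\le\min\{\Delta,\omega\}$. This is clear if $w\le\Delta/n$. Otherwise, take an inactive user of weight $w$ with the largest drop. The users in her sum in line 2 have weight $w$ and larger drops, so they are active. Their drops lie in $(w,\Delta]$ and total at least $Bw$. Hence $w<\Delta$, and there are at least $Bw/\Delta$ of these users. It follows that $U\ge Bw^2/\Delta$, and so $w\le\omega$.

The first bound now follows, since active users have $r_i\le m_i+\Delta$ and inactive users have $r_i\le w_i+\Delta\le2\Delta$.

For the second bound, split the users at weight $\omega$. Those with $w_i>\omega$ are active, so there are at most $U/\omega$ of them. Their total regret is at most
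$$U+\Delta U/\omega\le U+\sqrt{B\Delta U}.$$

Every other user has $r_i\le2\omega+(d_i-w_i)_+$, and
$$\sum_{i:\,w_i\le\omega}(d_i-w_i)_+=\int_0^\Delta\#\{i:\ w_i\le\omega,\ w_i<x\le d_i\}\,dx.$$
For a given $x$, the weights at most $x/n$ contribute at most $3$ to the count, by Lemma 8(b). The interval $(x/n,x)$ contains at most $\Lambda-1$ powers of two $w$, and each contributes at most $Bw/x+3$, by Lemma 8(a). The integral is therefore at most
$$3\Lambda\Delta+\sum_{w=2^a\le\omega}\int_w^{nw}\frac{Bw}x\,dx\le3\Lambda\Delta+2\omega B\ln n\le3\Lambda\Delta+2n\omega.$$

Altogether $W\le U+\sqrt{B\Delta U}+4n\omega+3\Lambda\Delta$. To finish, use $n\omega\le\Delta+\sqrt{n\Lambda\Delta U}$, $B\le n\Lambda$ and $\Lambda\ge2$. ∎

**Lemma 10.** *For every schedule $\sigma$, the sum of $U$ over all steps is at most $4\hat R(\sigma)$.*

*Proof.* Put $v_i(-1)=0$. For $s<L_i$, associate the interval $J_{i,s}=(v_i(s-1),v_i(s)]$ with the run that takes user $i$ out of state $s$. Let $f_i$ equal $w_i(s)$ on $J_{i,s}$, and $0$ beyond the last interval. Then $f_i$ is nonincreasing on $(0,\infty)$ and $\int_{J_{i,s}}f_i=1$. Let $F=\sum_if_i$.

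Suppose a step selects user $i$, in state $s$, for having the smallest clock. Every active user $j$ has clock at least $v_i(s)$, so $w_j\le f_j(v)$ for all $v\in J_{i,s}$. Thus $U\le\int_{J_{i,s}}f_iF$. Each pair $(i,s)$ is selected at most once, so
$$\sum_{\text{steps}}U\le\int_0^\infty F^2.$$

Let $R_w(\sigma)$ be the cost of $\sigma$ with weights in place of regrets, where departed users have weight $0$. Let $K_{i,s}$ be the total weight at the start of the round in which $\sigma$ performs run $(i,s)$. Then
$$R_w(\sigma)=\sum_{i,s}\int_{J_{i,s}}f_i(v)K_{i,s}\,dv.$$
Fix $v$, and order the runs whose intervals contain $v$ as $\sigma$ does. When $\sigma$ performs one of them, each user $j$ with a later run in this order has weight at least $f_j(v)$. The total integrand at $v$ is therefore at least $\sum_if_i^2+\sum_{i<j}f_if_j\ge F^2/2$. Hence $\int F^2\le2R_w(\sigma)\le4\hat R(\sigma)$. ∎

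**Proof of Theorem 6.** A step has at most three rounds. Each round is charged at most $W$ plus the regrets of the states reached earlier in that step. Each state is reached only once, so
$$R\le3\sum_{\text{steps}}W+2S.\tag{3}$$
Every step serves a user whose regret is at least $\Delta$, so $\sum_{\text{steps}}\Delta\le S$.

Suppose the active user selected for having the fewest runs is in state $s$. Then every active user $j$ has $m_j\le r_j(s)$. A given value of $s$ arises in this way in at most $n$ steps, so
$$\sum_{\text{steps}}\sum_{j\in A}m_j\le nS.$$
The first bound of Lemma 9 gives $\sum W\le3nS$. By (3), $R\le(9n+2)S\le10n\cdot\mathrm{OPT}$. This proves the theorem for $\eta>n$, and the first term of the minimum for all $\eta$.

Now let $\eta\le n$. Lemma 10, applied to an optimal schedule, gives $\sum U\le4\eta\,\mathrm{OPT}$. The second bound of Lemma 9 and the Cauchy–Schwarz inequality yield
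$$\sum_{\text{steps}}W\le\big(4\eta+10\sqrt{\eta n\Lambda}+5\Lambda\big)\mathrm{OPT}\le19\sqrt{\eta n\Lambda}\cdot\mathrm{OPT},$$
where we used $\eta\le n$ and $\Lambda\le n$. By (3), $R\le60\sqrt{\eta n\Lambda}\cdot\mathrm{OPT}$. ∎
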